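# Minimax Error Bounds of Mode-Based Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mode-based additive models are designed for high-dimensional regression with skewed or heavy-tailed noise, but their known error bounds are far from sharp. This paper determines their minimax excess risk in reproducing kernel Hilbert spaces (RKHSs), up to constants, jointly in the sample size $n$, the dimension $p$ and the sparsity $s$. If the noise density has a bounded second derivative and the kernel eigenvalues decay like $\ell^{-1/\alpha}$, the rate is
$$(s^{1+\alpha}/n)^{2/(5+2\alpha)}+(s\log(ep/s)/n)^{2/5}.$$
The earlier bound was of order $n^{-1/(4+4\alpha)}$. Our upper bound allows arbitrary dependence among the covariates. The result extends to $\ell_q$ sparsity for all $0\le q\le1$, to every Hölder order of the noise density, and to densities with a quadratic peak. We also show that the two-fold Lasso estimator attains $(s^2\log p/n)^{2/7}$, and that in high dimension this is its exact worst-case rate.

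**Keywords:** modal regression; additive models; reproducing kernel Hilbert spaces; minimax rate; error bound

## 1. Introduction

Sparse additive models [1] make nonparametric regression feasible when there are many covariates. Their theory for the conditional mean is well developed. Optimal rates are known under exact sparsity [2,3] and approximate sparsity [4,5], and quantile regression is treated in [6]. These works concern convex losses that do not change with the sample size.

Under skewed or heavy-tailed noise, the conditional mode is often a more informative target. It is usually learned by maximizing a kernel density estimate of the residual at zero, a non-convex criterion with a vanishing bandwidth. Linear models of fixed dimension were studied in [7,8], and Feng et al. [9] developed a learning theory framework. For regularized modal regression, Wang et al. [10] obtained the excess risk rate $n^{-1/7}$, and Gong et al. [11] obtained rates approaching $n^{-1/5}$. Chen et al. [12] analyzed a modal additive model with coefficient-based regularization. The recent high-dimensional analysis in [13] assumes a parametric family for the response.

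The closest work is that of Deng, Chen, Song and Pan [14]. Their Theorem 1 bounds the excess risk of a two-fold Lasso estimator at the rate $n^{-1/(4+4\alpha)}$, where $\alpha\in(0,1)$ describes the eigenvalue decay. It places no condition on the correlation of the covariates. Keeping this feature, we improve the theorem in three ways.

- We find the minimax excess risk for all $n,p,s$ and all $\ell_q$ sparsity classes, with no logarithmic gap (Theorem 1). In the setting of [14], the exponent $1/(4+4\alpha)$ becomes $2/(5+2\alpha)$.
- We show that the estimator of [14], tuned differently, has exponent $2/7$ with no eigenvalue assumption (Theorem 2(a)).
- We show that no tuning of that estimator has a better worst-case rate, so it is polynomially suboptimal for correlated covariates (Theorem 2(b)).

To our knowledge, these are the first matching upper and lower bounds for high-dimensional additive modal regression.

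The contraction argument in [14] ignores the fact that only a small fraction of the residuals lie within one bandwidth of zero. General bounds for smooth losses [15] can use such information, at the price of logarithmic factors. Our main tool is an exact representation of $e^{i\omega f(x)}$ as an average of random functions whose modulus is almost one and whose law has small relative entropy (Lemma 2). Plancherel's identity then supplies the correct variance.

Section 2 describes the model and the estimators. Section 3 proves the error bounds, Section 4 evaluates them in the main regimes, and Section 5 concludes.

## 2. Methodology

### 2.1. Modal Regression

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p\subset\mathbb R^p$ be compact. We observe $n$ independent pairs $(x_i,y_i)$ from a distribution $\rho$ under which
$$Y=f^*(X)+\epsilon ,\tag{1}$$
where each conditional density $P_{\epsilon|X}(\cdot|x)$ is maximal at zero. The marginal law of $X$ is $\rho_{\mathcal X}$. The mode-based metric [9] is $\mathcal R(f)=E\,P_{Y|X}(f(X)|X)$, and the excess risk is
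$$\mathcal E(f)=\mathcal R(f^*)-\mathcal R(f)=E\big[P_{\epsilon|X}(0|X)-P_{\epsilon|X}(f(X)-f^*(X)|X)\big].\tag{2}$$
The integrand in (2) is nonnegative.

For $\psi:\mathbb R\to\mathbb R$, write $\psi_\sigma(u)=\sigma^{-1}\psi(u/\sigma)$ and $\psi[f](x,y)=\psi(y-f(x))$. Let $\rho_nG$ and $\rho G$ be the empirical and population means of a function $G$. For a smoothing function $\phi$ and a bandwidth $\sigma$, put
$$\hat{\mathcal R}^\sigma(f)=\rho_n\phi_\sigma[f]=\frac1{n\sigma}\sum_{i=1}^n\phi\Big(\frac{y_i-f(x_i)}\sigma\Big),\qquad \mathcal R^\sigma(f)=\rho\,\phi_\sigma[f].$$

### 2.2. Mode-Based Sparse Additive Models

Let $\mathcal H_j$ be the RKHS of a continuous kernel $K_j$ on $\mathcal X_j$ with $K_j(u,u)\le1$. Its norm is $\|\cdot\|_K$. The population and empirical $L_2$ norms are $\|\cdot\|_2$ and $\|\cdot\|_n$. We identify $f(x)=\sum_jf_j(x_j)$ with its list of components. For $0\le q\le1$ and $1\le s\le p$, define
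$$\mathcal F=\{f:\ \max_j\|f_j\|_K\le1\},\qquad \mathcal F_{q,s}=\Big\{f\in\mathcal F:\ \sum_{j=1}^p\|f_j\|_K^q\le s\Big\},\tag{3}$$
with $0^0=0$. The model of [14] has $f^*\in\mathcal F_{0,s}\subset\mathcal F_{1,s}$, and its estimator is
$$\hat f\in\arg\max_{f\in\mathcal F}\Big\{\hat{\mathcal R}^\sigma(f)-\lambda_1\sum_j\|f_j\|_n-\lambda_2\sum_j\|f_j\|_K\Big\}.\tag{4}$$
We also study the modal counterpart of the constrained least squares estimator of [4]:
$$\tilde f\in\arg\max_{f\in\mathcal F_{q,s}}\hat{\mathcal R}^\sigma(f).\tag{5}$$

**Remark 1.** *Projecting $f_j$ onto the span of $\{K_j(x_{ij},\cdot)\}_{i\le n}$ preserves its sample values and does not increase its norm. Both problems therefore reduce to compact finite-dimensional ones. As in [14], the results concern global maximizers.*

## 3. Error Analysis

We use three assumptions.

**Assumption 1.** *There are $\alpha\in(0,1]$ and $c_0\ge1$ such that $\|h\|_\infty\le c_0\|h\|_2^{1-\alpha}\|h\|_K^\alpha$ for all $j$ and all $h\in\mathcal H_j$.*

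For $\alpha<1$ this is Assumption 2 of [14]. It involves only the one-dimensional marginals of $X$. It always holds with $\alpha=c_0=1$.

For $\beta>0$ and $m=\lceil\beta\rceil-1$, let $C^\beta(L)$ consist of the functions whose derivatives of orders $0,\dots,m$ are bounded by $L$, and whose $m$th derivative is $(\beta-m)$-Hölder with constant $L$.

**Assumption 2.** *For every $x$, $P_{\epsilon|X}(\cdot|x)\in C^\beta(L)$. In **Case I**, nothing more is assumed. In **Case II**, $\beta\ge2$ and, for some $\mu>0$,*
$$P_{\epsilon|X}(0|x)-P_{\epsilon|X}(t|x)\ge\mu\min\{t^2,1\}\quad\text{for all }t,x.\tag{6}$$

The analysis in [14] relies on the comparison theorem of [9], which requires a bounded second derivative of the noise density. This is Case I with $\beta=2$. Set
$$(\gamma,\kappa,\nu)=(\beta,\ 2\beta+1,\ \beta)\ \text{ in Case I},\qquad(\gamma,\kappa,\nu)=\Big(2,\ \frac{2\beta+1}{\beta-1},\ \beta-1\Big)\ \text{ in Case II}.$$

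**Assumption 3.** *The function $\phi(u)=\int\hat\phi(\omega)e^{-i\omega u}d\omega$ is real and Lipschitz. It satisfies $|\phi(u)|+|\phi'(u)|\le C/(1+u^2)$ almost everywhere and $|\hat\phi(\omega)|\le C/(1+\omega^2)$. Moreover, $\int\phi=1$, $\int|u|^\nu|\phi|<\infty$, and $\int u^l\phi=0$ for all integers $1\le l<\nu$.*

For $\nu\le2$, this covers the Gaussian, Epanechnikov, logistic and sigmoid kernels, which are the examples in [14]. For larger $\nu$, one may take a smooth, compactly supported kernel of higher order.

The constants $c,C$ depend only on $\phi$ and the constants in the stated assumptions. They never depend on $n,p,s,q$ or on the dependence among the covariates.

Taylor's formula shows that smoothing a function in $C^\nu(CL)$ by $\phi_\sigma$ changes it by at most $C\sigma^\nu$. In Case I we apply this to $P_{\epsilon|X}$. In Case II we apply it to both $P_{\epsilon|X}$ and its derivative. This gives
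$$\mathcal E(f)\le\mathcal R^\sigma(f^*)-\mathcal R^\sigma(f)+\begin{cases}C\sigma^\beta&\text{in Case I},\\ C\sigma^{\beta-1}E\min\{|f-f^*|,1\}&\text{in Case II}.\end{cases}\tag{7}$$

We next define the complexity of $\mathcal F_{q,s}$ at a scale $\delta\in(0,1]$. Put
$$\tau=(\delta^2/s)^{1/(2-q)},\qquad k_0=s\tau^{-q}=\delta^2/\tau^2,\qquad k=\min\{p,k_0\},\qquad a=(s/k)^{1/q},$$
where $k=s$ and $a=1$ if $q=0$. Define
$$D(\delta)=s\Big(\frac s{\delta^2}\Big)^\alpha+k\Big(\frac{ka^2}{\delta^2}\Big)^\alpha+k\log\frac{ep}k.\tag{8}$$
We have $s\le k\le p$, $\tau\le a\le1$, $ka^q=s$ and $ka^2=sa^{2-q}\ge\delta^2$. Moreover,
$$D\text{ is continuous and nonincreasing, and }\delta^2D(\delta)\text{ is nondecreasing.}\tag{9}$$
This is clear where $k$ is constant. Where $q>0$ and $k=k_0$, the middle term equals $k_0$, which is proportional to $\delta^{-2q/(2-q)}$, and $2q/(2-q)\le2$.

Choose an orthonormal basis $(e_{j\ell})_\ell$ of $\mathcal H_j$ that is orthogonal in $L_2$, with eigenvalues $b_{j\ell}=\|e_{j\ell}\|_2^2$. The positive eigenvalues are listed in decreasing order. The first lemma is standard; compare [21].

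**Lemma 1.** *Under Assumption 1, for all $r>0$ and $u\in\mathcal X_j$,*
$$\sum_\ell\frac{e_{j\ell}(u)^2}{b_{j\ell}+r}\le c_0^2r^{-\alpha},\qquad\sum_\ell\log\Big(1+\frac{b_{j\ell}}r\Big)\le\frac{c_0^2}\alpha r^{-\alpha}.$$

**Proof.** Call the first sum $S$, and let $h=\sum_\ell e_{j\ell}(u)e_{j\ell}/(b_{j\ell}+r)$. Then $h(u)=S=\|h\|_2^2+r\|h\|_K^2$. Assumption 1 gives $S^2\le c_0^2S^{1-\alpha}(S/r)^\alpha$, which is the first bound. Integrating over $u$ gives $\sum_\ell b_{j\ell}/(b_{j\ell}+v)\le c_0^2v^{-\alpha}$ for all $v>0$. Divide by $v$ and integrate over $v\ge r$. □

The next lemma is the core of the analysis. It combines Maurey's random sparsification [16], the Poisson estimator of an exponential [17], the Gaussian sign identity used by Rietz [18], and Gaussian deconvolution [19]. Unlike ordinary sparsification, it has no approximation error.

**Lemma 2.** *Let Assumption 1 hold, let $0<\delta\le1$ and $0<\Omega\le1/\delta$, and put $\Gamma=c_0^2\Omega^2\delta^2$. There are a probability space $(\Theta,\Pi)$ and a measurable complex function $M(\omega,x,\theta)$, defined for $|\omega|\le\Omega$, with $|M|\le e^\Gamma$ and the following property. For every $f\in\mathcal F_{q,s}$ there is a probability measure $Q_f$ such that*
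$$\int M(\omega,x,\theta)\,dQ_f(\theta)=e^{i\omega f(x)}\ \text{ for all }\omega,x,\qquad \mathrm{KL}(Q_f\|\Pi)\le CD(\delta).$$

**Proof.** *The reference measure.* An atom is a pair $(t,\xi)$, with a type $t\in\{0,1,\dots\}$ and a real sequence $\xi=(\xi_\ell)$. A point $\theta$ consists of a bit $\iota$ and, for each $j$, a list of $N_j$ atoms. Under $\Pi$, the bit is fair, $N_j$ is Poisson with mean $k/p$, type $t$ has probability $2^{-t-1}$, and the $\xi_\ell$ are standard normal. All these choices are independent.

For an atom in list $j$, let $G(u)=\sum_\ell\xi_\ell e_{j\ell}(u)$, with the value zero where the series diverges. Put $\varrho=(1+\Omega^2\tau^2)^{1/2}\le\sqrt2$. For $t\ge1$, put
$$r_t=2^{-(2-q)t},\qquad h_t=2^t\tau r_t^{\alpha/2},\qquad v_{jt}(u)=h_t^2\sum_\ell\frac{r_t\,e_{j\ell}(u)^2}{b_{j\ell}+r_t}.$$
Lemma 1 gives $v_{jt}(u)\le\bar v_t:=c_0^2\tau^22^{qt}$. With $u=x_j$, assign to the atom the factor
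$$m=\begin{cases}\varrho^{-1}\big(1+i\omega\tau\sqrt{K_j(u,u)}\,\operatorname{sgn}G(u)\big),&t=0,\\[2pt] \exp\{i\omega h_tG(u)+\omega^2v_{jt}(u)/2-\Omega^2\bar v_t/2\},&t\ge1.\end{cases}$$
In both cases $|m|\le1$. Define $M=e^\Gamma\iota\prod m$, where the product runs over all atoms.

Fix $f\in\mathcal F_{q,s}$. Write $f_j=\sum_\ell w_{j\ell}e_{j\ell}$ and $a_j=\|f_j\|_K$. Call $j$ *large* if $a_j>\tau$ and *small* otherwise. Under $Q_f$ the lists and the bit are independent, with the following laws.

*Large components.* The list has one atom, whose type satisfies $2^{t-1}<a_j/\tau\le2^t$. Its coordinates are independent, with
$$\xi_\ell\sim N\big(w_{j\ell}/h_t,\ r_t/(b_{j\ell}+r_t)\big).$$
Then $h_tG(u)\sim N(f_j(u),v_{jt}(u))$, so
$$Em=e^{i\omega f_j(u)-\Gamma_j},\qquad\Gamma_j=\Omega^2\bar v_t/2.$$
By Lemma 1, the relative entropy of this atom is at most
$$(t+1)\log2+\frac{a_j^2}{2h_t^2}+\frac12\sum_\ell\log\Big(1+\frac{b_{j\ell}}{r_t}\Big)\le Cr_t^{-\alpha}\le C(a_j/\tau)^{(2-q)\alpha}.\tag{10}$$

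*Small components.* Let $N_j$ be Poisson with mean $\varrho a_j/\tau$, so the list is empty if $a_j=0$. The atoms are independent and have type $0$. Relative to the Gaussian reference law, $\xi$ has density $\sqrt{2\pi}\,U_+$, where $U=\sum_\ell w_{j\ell}\xi_\ell/a_j$.

Under the reference law, $(U,G(u))$ is a centered Gaussian pair with variances $1$ and $K_j(u,u)$ and covariance $f_j(u)/a_j$. Hence
$$\sqrt{K_j(u,u)}\,E\big[\sqrt{2\pi}\,U_+\operatorname{sgn}G(u)\big]=\sqrt{\pi K_j(u,u)/2}\;E[U\operatorname{sgn}G(u)]=f_j(u)/a_j.$$
Thus $Em=\varrho^{-1}(1+i\omega\tau f_j(u)/a_j)$ under $Q_f$. By the Poisson generating function, the product over list $j$ has expectation
$$\exp\{(\varrho a_j/\tau)(Em-1)\}=e^{i\omega f_j(u)-\Gamma_j},\qquad\Gamma_j=(\varrho-1)a_j/\tau.$$
By Jensen's inequality, each atom has relative entropy at most $\log2+\log E(2\pi U_+^2)=\log(2\pi)$.

*The bit.* For both kinds of component, $\Gamma_j\le c_0^2\Omega^2\tau^2(a_j/\tau)^q$. Therefore $\sum_j\Gamma_j\le c_0^2\Omega^2\tau^2k_0=\Gamma$. Set $Q_f(\iota=1)=\exp(\sum_j\Gamma_j-\Gamma)$. This gives $\int M\,dQ_f=e^{i\omega f(x)}$, and the bit has relative entropy at most $\log2$.

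*The total entropy.* Let $\pi_j=\min\{1,a_j/\tau\}$. Since $\pi_j\le\min\{1,(a_j/\tau)^q\}$, we have $\sum_j\pi_j\le k$. The relative entropy of $N_j$ is $\log(p/k)+k/p$ for large $j$. For small $j$, it is
$$\varrho\pi_j\log(\varrho\pi_jp/k)-\varrho\pi_j+k/p\le\sqrt2\,\pi_j\log(p/k)+k/p.$$
By the chain rule, the bit, the counts and the small atoms together contribute at most $Ck\log(ep/k)$.

By (10), the large atoms contribute at most $C(s/\delta^2)^\alpha\sum_{j\text{ large}}a_j^{(2-q)\alpha}$. If $(2-q)\alpha\ge q$, the last sum is at most $s$, which gives the first term of (8). Otherwise, since at most $k$ indices are large, Hölder's inequality bounds the sum by $ka^{(2-q)\alpha}$. This gives the second term of (8). □

We now apply the PAC-Bayesian method of bounding a supremum through randomized parameters; see, for example, [20]. Norms of functions of $\omega$ refer to Lebesgue measure.

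**Lemma 3.** *Let Assumptions 1 and 2 hold, and take $\delta,\Omega$ as in Lemma 2. Suppose that $\psi(u)=\int_{-\Omega}^\Omega\zeta(\omega)e^{-i\omega u}d\omega$ is real, with $\zeta$ bounded. Fix $H\ge D(\delta)$ and $t>0$. With probability at least $1-2e^{-H}$, every $f\in\mathcal F_{q,s}$ satisfies*
$$|(\rho_n-\rho)(\psi[f]-\psi[f^*])|\le C\Big\{t\|\zeta\|_2^2V(f)+\frac H{nt}+\frac{\|\zeta\|_1H}n\Big\},$$
*where $V(f)=\Omega^2\delta^2+E\min\{1,\Omega^2(f-f^*)^2\}$. The same statement holds for $|(\rho_n-\rho)\psi[f]|$ with $V(f)=1$.*

**Proof.** Define
$$G_\theta(x,y)=\operatorname{Re}\int_{-\Omega}^\Omega\zeta(\omega)e^{-i\omega y}\big[M(\omega,x,\theta)-e^{i\omega f^*(x)}\big]d\omega.$$
Then $\int G_\theta\,dQ_f=\psi[f]-\psi[f^*]$ and $|G_\theta|\le B:=(e^{c_0^2}+1)\|\zeta\|_1$. Because $M$ has mean $e^{i\omega f}$ under $Q_f$,
$$\int|M-e^{i\omega f^*}|^2dQ_f=\int|M|^2dQ_f-1+|e^{i\omega f}-e^{i\omega f^*}|^2\le e^{2\Gamma}-1+\min\{4,\Omega^2(f-f^*)^2\}.$$
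The conditional density of $Y$ is at most $L$. Plancherel's identity in $y$ therefore gives $\int\rho G_\theta^2\,dQ_f\le C\|\zeta\|_2^2V(f)$.

Put $t'=\min\{t,1/B\}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the variables
$$A_\theta^\pm=\pm nt'(\rho_n-\rho)G_\theta-nt'^2\rho G_\theta^2$$
satisfy $Ee^{A_\theta^\pm}\le1$. By Markov's inequality, $\int e^{A_\theta^\pm}d\Pi\le e^H$ for both signs with probability at least $1-2e^{-H}$. On this event, the entropy inequality $\int A\,dQ\le\mathrm{KL}(Q\|\Pi)+\log\int e^Ad\Pi$ gives, for every $f$,
$$|(\rho_n-\rho)(\psi[f]-\psi[f^*])|\le t'\int\rho G_\theta^2\,dQ_f+\frac{CH}{nt'}.$$
Now use $t'\le t$ and $1/t'\le1/t+B$. For the last assertion, omit $e^{i\omega f^*}$ from $G_\theta$. □

To pass from bounded frequencies to $\phi$, we use the envelope
$$W(u)=\frac{u-\sin u}{u^3}=\frac14\int_{-1}^1(1-|\omega|)^2e^{-i\omega u}d\omega\asymp\frac1{1+u^2}.$$
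Fix also an even smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Write
$$Z(f)=(\rho_n-\rho)(\phi_\sigma[f]-\phi_\sigma[f^*]),\qquad d_f^2=E\min\{(f-f^*)^2,\sigma^2\}.$$

**Lemma 4.** *Let Assumptions 1–3 hold and $f^*\in\mathcal F_{q,s}$. Fix $0<\delta\le\sigma\le1$, $b\ge\delta$ and $D(\delta)\le H\le n\sigma$. With probability at least $1-6e^{-H}$, every $f\in\mathcal F_{q,s}$ satisfies*
$$(\rho_n+\rho)W_\sigma[f]\le C,\tag{11}$$
$$|Z(f)|\le C\Big\{\Big(b+\frac{d_f^2}b\Big)\sqrt{\frac H{n\sigma^3}}+\frac H{n\sigma}\Big\}.\tag{12}$$

**Proof.** Apply the last assertion of Lemma 3 to $W_\sigma$, with scale $\sigma$, $\Omega=1/\sigma$ and $t=\sigma$. Here $\|\zeta\|_1$ and $\|\zeta\|_2^2$ are at most $1/\sigma$. Since $\rho W_\sigma[f]\le L\int W$, we obtain (11) with probability at least $1-2e^{-H}$.

Let $\Delta=\sqrt{H/(n\sigma^3)}$, so that $\delta\Delta\le1$, and let $J=\lceil\log_2(1/(\delta\Delta))\rceil$. Define
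$$\zeta_0(\omega)=\hat\phi(\sigma\omega)\chi(\sigma\omega),\qquad\zeta_l(\omega)=\hat\phi(\sigma\omega)\big[\chi(2^{-l}\sigma\omega)-\chi(2^{1-l}\sigma\omega)\big]\quad(l\ge1),$$
and $\psi_l(u)=\int\zeta_l(\omega)e^{-i\omega u}d\omega$. Assumption 3 gives $\|\zeta_l\|_1\le C2^{-l}/\sigma$ and $\|\zeta_l\|_2^2\le C8^{-l}/\sigma$.

Put $r_l=\max\{1,2^l\delta/\sigma\}$. Apply Lemma 3 to $\psi_l$ with
$$\Omega_l=2^l/\sigma,\qquad\delta_l=\delta/r_l,\qquad H_l=(l+r_l^2)H,\qquad t_l=2^{l/2}r_l^2\sigma^3\Delta/b.$$
These choices are admissible, because $\Omega_l\delta_l\le1$ and (9) gives $D(\delta_l)\le r_l^2D(\delta)$. The failure probabilities sum to at most $4e^{-H}$, since $H\ge1$.

Checking $r_l=1$ and $r_l>1$ separately gives $V(f)\le2\Omega_l^2r_l^{-2}(\delta^2+d_f^2)$. The deviation for $\psi_l$ is therefore at most
$$C\Big\{2^{-l/2}\frac{\delta^2+d_f^2}b\Delta+(l+1)2^{-l/2}b\Delta+(l+1)2^{-l}\frac H{n\sigma}+2^l\delta^2\Delta^2\Big\}.$$
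Since $2^J\le2/(\delta\Delta)$, the sum over $0\le l\le J$ is bounded by the right side of (12).

It remains to control the high frequencies. We have $\sum_{l\le J}\psi_l=\phi_\sigma*\check\chi_{2^{-J}\sigma}$, where $\check\chi$ is a Schwartz function with integral one. Assumption 3 implies
$$|\phi(u)-\phi(u-v)|\le C|v|(1+v^2)W(u).$$
Hence $|\phi_\sigma-\sum_{l\le J}\psi_l|\le C2^{-J}W_\sigma$. By (11), applied to $f$ and $f^*$, this remainder contributes at most $C2^{-J}\le Cb\Delta$. □

The next two lemmas prepare the lower bounds. They adapt the local perturbations used in mode estimation [22,23] and the packing arguments of [3,4,24].

**Lemma 5.** *In either case of Assumption 2, and for every $0<\eta\le1$, there are densities $g$ and $g_t$, $t\in\mathbb R$, with the following properties. The density $g_t$ has its unique mode at $t$, and $g_t(t+\cdot)$ satisfies Assumption 2 with constants $L_0,\mu_0$ depending only on $\beta$. Moreover,*
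$$g_t(t)-g_t(y)\ge c\eta^\gamma\ \text{ if }|y-t|\ge\eta/4,\qquad\mathrm{KL}(g_t\|g)\le C(\eta^\kappa+|t|^\kappa).\tag{13}$$

**Proof.** Take $g$ smooth, positive, even, nonincreasing on $[0,\infty)$, and proportional to $e^{-|y|}$ for large $|y|$. Require $g(y)=A_0-A_1y^2$ on $[-2,2]$, with $A_1=0$ in Case I and $A_1>0$ in Case II. Since $\log g$ is Lipschitz, $g(y-t)\le e^{C|t|}g(y)$.

*Case I.* Let $\vartheta$ be a smooth density supported in $[-\frac14,\frac14]$, with its unique maximum at zero. Put $\bar t=t\,\mathbf 1\{|t|>1\}$ and
$$g_t(y)=(1-\tfrac12\eta^{\beta+1})\,g(y-\bar t)+\tfrac12\eta^\beta\vartheta((y-t)/\eta).$$
Both summands are bounded in $C^\beta$ and are maximal at $t$. The second gives uniqueness of the mode and the gap in (13).

For $|t|\le1$, the chi-square divergence from $g$ is at most $C\eta^{2\beta+1}$. For $|t|>1$, we have $g_t\le Ce^{C|t|}g$, so the relative entropy is at most $C|t|\le C|t|^\kappa$.

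*Case II.* Put $t_0=8^{1-\beta}$. For $t=0$ or $|t|>t_0$, take $g_t=g(\cdot-t)$. This has the required peak, and its relative entropy is at most $C|t|\le C'|t|^\kappa$.

For $0<|t|\le t_0$, put $v=8|t|^{1/(\beta-1)}\in[8|t|,1]$ and
$$g_t(y)=g(y)+2A_1ty\,\chi(y/v).$$
The perturbation is odd and has modulus at most $A_1/4$, while $g\ge3A_1$ on its support. Thus $g_t$ is a density. It is bounded in $C^\beta$ because $|t|v\le v^\beta$.

The difference $g_t(t)-g_t(y)$ has the following bounds:

- For $|y|\le v/2$, it equals $A_1(y-t)^2$.
- For $v/2\le|y|\le2$, it is at least $A_1(y^2-2|ty|)\ge A_1(y-t)^2/4$.
- For $|y|\ge2$, it is at least $4A_1$.

This proves (6) and the gap in (13). Finally, the chi-square divergence is at most $Ct^2v^3\le C'|t|^\kappa$. □

**Lemma 6.** *Let $X_1,\dots,X_p$ be independent, and let $k\le p$ and $d$ be positive integers. For each $j$, let $\psi_{j1},\dots,\psi_{jd}$ be centered orthonormal functions of $X_j$ with $\sum_\ell\psi_{j\ell}^2\le B_0d$. Put*
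$$T=\max\Big\{\frac{kd}8,\ \frac k2\log\frac{\lfloor p/k\rfloor}4\Big\}-\log2.$$
*There is $c_2>0$, depending only on $B_0$ and $\beta$, with the following property. Suppose that $T\ge4$, $0<\eta\le1$ and $n\eta^\kappa\le c_2T$. For any $m\le e^{T/2}$ possibly randomized estimators $\bar f_1,\dots,\bar f_m$, there is a function*
$$f^*(x)=\frac\eta{\sqrt{kd}}\sum_{j\in S}\sum_{\ell\le d}\pm\psi_{j\ell}(x_j),\qquad|S|=k,\tag{14}$$
*such that, when $Y$ given $X=x$ has density $g_{f^*(x)}$, the event*
$$\min_{i\le m}\rho_{\mathcal X}\{|\bar f_i-f^*|\ge\eta/4\}\ge c_2$$
*has probability at least $2/5$.*

**Proof.** Form $k$ disjoint blocks of $\lfloor p/k\rfloor$ coordinates. Select one coordinate uniformly from each block, and choose all signs independently and uniformly. Let $F$ be the resulting function (14) with $\eta=1$, so that $\|F\|_2=1$.

Put $r=\max\{4,\kappa\}$. Khintchine's inequality at each $x$, followed by Markov's inequality, shows that $E_X|F|^r\le C$ with probability at least $1/2$. Call such an $F$ good.

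Fix another function $F'$ of this form. Hoeffding's inequality gives $\Pr(\langle F,F'\rangle>1/2)\le e^{-kd/8}$. The event also requires the selected coordinates to agree in more than $k/2$ blocks, so its probability is at most $2^k\lfloor p/k\rfloor^{-k/2}$.

Take a maximal family $\mathcal G$ of good functions with pairwise inner products at most $1/2$. Every good function has inner product above $1/2$ with some member of $\mathcal G$. The two probability bounds therefore give $|\mathcal G|\ge e^T$.

Distinct members satisfy $\|F-F'\|_2\ge1$ and $E(F-F')^4\le C$. By the Paley–Zygmund inequality, $\rho_{\mathcal X}\{|F-F'|\ge1/2\}\ge2c_2$ if $c_2$ is small. Thus each function $\bar f$ satisfies $\rho_{\mathcal X}\{|\bar f-\eta F|\ge\eta/4\}<c_2$ for at most one $F\in\mathcal G$. The estimators determine a list $\mathcal L$ of at most $m$ such members.

Now draw $F$ uniformly from $\mathcal G$ and generate the sample with $f^*=\eta F$. Compare this joint law with the law under which all responses have density $g$, independently of $F$ and the inputs. By (13), the relative entropy is at most $Cn\eta^\kappa\le T/8$, after decreasing $c_2$. Under the comparison law, $F\in\mathcal L$ has probability at most $e^{-T/2}$. The data processing inequality gives
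$$\Pr(F\in\mathcal L)\le\frac{T/8+\log2}{T/2}<\frac35.$$
Some fixed $F$ therefore has the stated property. □

We can now state the main result. If $D(1)\ge n$, put $\delta_n=1$. Otherwise, let $\delta_n\in(0,1)$ be the unique solution of
$$D(\delta_n)=n\delta_n^\kappa.\tag{15}$$

**Theorem 1.** *Let $n\ge1$, $1\le s\le p$ and $0\le q\le1$, and let Assumption 1 hold.*

*(a) Suppose that Assumptions 2 and 3 hold and $f^*\in\mathcal F_{q,s}$. With $\sigma=\delta_n^{\kappa/(2\beta+1)}$, the estimator (5) satisfies*
$$\mathcal R(f^*)-\mathcal R(\tilde f)\le C\delta_n^\gamma$$
*with probability at least $1-6e^{-D(\delta_n)}$. Also, $E\,\mathcal E(\tilde f)\le C\delta_n^\gamma$.*

*(b) Suppose that $\rho_{\mathcal X}$ is a product measure and $b_{j\ell}\ge c_1\ell^{-1/\alpha}$ for all $j,\ell$, where $c_1>0$. Let $L\ge L_0$ and, in Case II, $\mu\le\mu_0$. Then*
$$\inf_{\bar f}\sup_\rho E\,\mathcal E(\bar f)\ge c\delta_n^\gamma.$$
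*The infimum is over all estimators. The supremum is over all distributions (1) with marginal $\rho_{\mathcal X}$ that satisfy Assumption 2 and have $f^*\in\mathcal F_{q,s}$ with centered components.*

**Proof.** (a) Since $\mathcal E\le L$, we may assume that $\delta:=\delta_n<1$. Put $H=D(\delta)=n\sigma^{2\beta+1}$. Then $\delta\le\sigma\le1$ and $H\le n\sigma$. The definition of $\tilde f$ and Lemma 4 give, for any fixed $b\ge\delta$,
$$\mathcal R^\sigma(f^*)-\mathcal R^\sigma(\tilde f)\le Z(\tilde f)\le C\{(b+d_{\tilde f}^2/b)\sigma^{\beta-1}+\sigma^{2\beta}\}.\tag{16}$$

In Case I, take $b=\delta=\sigma$. Since $d_{\tilde f}\le\sigma$, (7) and (16) give $\mathcal E(\tilde f)\le C\delta^\beta$.

In Case II, we have $\sigma^{\beta-1}=\delta$ and $\sigma^{2\beta}\le\delta^2$. Condition (6) gives
$$d_{\tilde f}^2\le E\min\{(\tilde f-f^*)^2,1\}\le\mathcal E(\tilde f)/\mu.$$
Taking $b$ to be a sufficiently large constant multiple of $\delta$, we obtain from (7) and (16)
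$$\mathcal E(\tilde f)\le\tfrac12\mathcal E(\tilde f)+C\delta\,\mathcal E(\tilde f)^{1/2}+C\delta^2.$$
Hence $\mathcal E(\tilde f)\le C\delta^2$.

In both cases, $D(\delta)\ge\delta^{-2\alpha}$ implies $e^{-D(\delta)}\le C\delta^\gamma$. This gives the bound in expectation.

(b) Put $\delta=\delta_n$, so that $n\delta^\kappa\le D(\delta)$. By (8), one of the pairs $(\bar k,\bar a)=(s,1)$ or $(k,a)$ satisfies
$$\bar k\big[(\bar k\bar a^2/\delta^2)^\alpha+\log(ep/\bar k)\big]\ge D(\delta)/2.$$
For either pair, $\bar a\le1$, $\bar k\bar a^q=s$ and $\bar k\bar a^2\ge\delta^2$. Set
$$k'=\lfloor\bar k\rfloor,\qquad d=\lceil128(\bar k\bar a^2/\delta^2)^\alpha\rceil.$$

The span of $e_{j1},\dots,e_{j,d+1}$ contains a $d$-dimensional space of centered functions. On this space, $\|h\|_K\le Cd^{1/(2\alpha)}\|h\|_2$. Assumption 1 then gives $\|h\|_\infty\le C\sqrt d\,\|h\|_2$. Any $L_2$-orthonormal basis $(\psi_{j\ell})_{\ell\le d}$ of the space therefore satisfies $\sum_\ell\psi_{j\ell}^2\le Cd$.

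We apply Lemma 6 with $k'$ and $d$. Average the two terms in the maximum defining $T$, and use $\lfloor p/k'\rfloor\ge p/(2k')$ and $d\ge128$. This gives
$$T\ge\frac{k'd}{32}+\frac{k'}4\log\frac{ep}{k'}\ge\max\Big\{4,\frac{D(\delta)}{16}\Big\}.$$
Let $\eta=c_3\delta$ for a small constant $c_3$, so that $n\eta^\kappa\le c_2T$. Each nonzero component of (14) has RKHS norm at most
$$Cd^{1/(2\alpha)}\eta/\sqrt{k'}\le C'c_3\bar a\le\bar a.$$
Thus $f^*\in\mathcal F_{q,s}$. By Lemma 6 with $m=1$, (2) and (13), every estimator has excess risk at least $c\eta^\gamma$ with probability at least $2/5$ under one of these distributions. □

**Remark 2.** *Part (b) applies to Sobolev spaces of order $1/(2\alpha)>1/2$ with uniform covariates. Since part (a) allows every joint law with the same marginals, dependence among the covariates cannot increase the order of the minimax risk.*

We now return to the estimator (4). Part (b) of the next theorem is a modal analogue of the slow rate of the least squares Lasso under correlated designs [25]. Its proof is a reduction to Lemma 6.

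**Theorem 2.** *Consider Case I, and let Assumption 3 hold.*

*(a) Suppose that Assumption 2 holds and $f^*\in\mathcal F_{1,s}$. Let $0<\sigma\le1$ and $\lambda_0=\{3\log(ep)/(n\sigma^3)\}^{1/2}$. There is a constant $C_1$ such that, if $\lambda_1\ge0$ and $\lambda_2\ge C_1\lambda_0$, then*
$$\mathcal E(\hat f)\le C\sigma^\beta+(\lambda_1+2\lambda_2)s\tag{17}$$
*with probability at least $1-C(ep)^{-3s^2/\sigma^2}$. In particular, if $\sigma=(s^2\log(ep)/n)^{1/(2\beta+3)}\le1$ and $\lambda_1\le\lambda_2=C_1\lambda_0$, then on this event*
$$\mathcal E(\hat f)\le C\big(s^2\log(ep)/n\big)^{\beta/(2\beta+3)}.$$

*(b) Let $K_j(u,v)=uv$ on $[-1,1]$ and $L\ge L_0$. Let $n\ge n_0(\beta)$ and $p\ge n^2$, and let $s\ge1$ be an integer with $s^2\log(ep)\le n$. Let $\mathcal T$ be any set of at most $\exp(n^{1/(2\beta+3)})$ triples $(\sigma,\lambda_1,\lambda_2)$ with $\sigma>0$, $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2>0$. Break ties in (4) lexicographically in the coefficients.*

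*Then there is a distribution with $f^*\in\mathcal F_{0,s}$ and centered components such that, with probability at least $3/10$,*
$$\min_{(\sigma,\lambda_1,\lambda_2)\in\mathcal T}\mathcal E(\hat f)\ge c\big(s^2\log(ep)/n\big)^{\beta/(2\beta+3)}.$$
*This distribution satisfies Assumption 2, and it satisfies Assumption 1 with $c_0=\sqrt2$ for every $\alpha$.*

**Proof.** (a) Take $C_1\ge L$. Then (17) is trivial if $s\lambda_0>1$, so assume $s\lambda_0\le1$. We use Assumption 1 with $\alpha=c_0=1$. Put $\Lambda=3\log(ep)$ and $|f|_1=\sum_j\|f_j\|_K$. By (8), the complexity of $\{f\in\mathcal F:|f|_1\le R\}$ at scale $\delta$ is at most $R^2\Lambda/\delta^2$. Consider $R=2^ls$ for $l\ge0$.

If $R\lambda_0\le1$, apply (12) with $\delta=b=\sigma$ and $H=R^2\Lambda/\sigma^2\le n\sigma$. This gives $|Z(f)|\le CR\lambda_0$ whenever $|f|_1\le R$.

If $R\lambda_0>1$, put $\sigma'=\sigma(R\lambda_0)^{2/3}$. Then $|\phi_\sigma|\le C(\sigma'/\sigma)W_{\sigma'}$. When $\sigma'\le1$, apply (11) with bandwidth and scale $\sigma'$ and with $H=R^2\Lambda/\sigma'^2=n\sigma'$. When $\sigma'>1$, we have $W_{\sigma'}\le C$ everywhere. In either case, $|Z(f)|\le C\sigma'/\sigma\le CR\lambda_0$ whenever $|f|_1\le R$.

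The value of $H$ used at level $l$ is at least $2^{2l/3}s^2\Lambda/\sigma^2$. A union bound shows that, with the stated probability and for a large enough $C_1$,
$$|Z(f)|\le C_1\lambda_0\max\{s,|f|_1\}\quad\text{for all }f\in\mathcal F.$$
Comparing the objective in (4) at $\hat f$ and $f^*$ now gives
$$\mathcal R^\sigma(f^*)-\mathcal R^\sigma(\hat f)\le Z(\hat f)-\lambda_2|\hat f|_1+(\lambda_1+\lambda_2)s\le(\lambda_1+2\lambda_2)s.$$
Together with (7), this proves (17).

(b) We start from a hard non-sparse problem. We then add $s$ covariates that make it sparse, but that (4) cannot use profitably.

*The base problem.* Let $\delta=(s^2\log(ep)/n)^{1/(2\beta+3)}$ and $k=\lfloor s^2/\delta^2\rfloor\le n$. Let $X'$ be uniform on $\{\pm1\}^{p-s}$. We use Lemma 6 for $X'$, with $d=1$ and $\psi_{j1}(u)=u$. Since $p\ge n^2$, for large $n$ we have
$$T\ge k\log(ep)/8\ge n\delta^{2\beta+1}/16\ge n^{2/(2\beta+3)}/16.$$
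Thus $T\ge4$ and $|\mathcal T|\le e^{T/2}$ for $n\ge n_0$. Take $\eta=c_3\delta$ with $c_3\le1/8$ small enough for Lemma 6. The functions (14) have the form $s\langle z,x'\rangle$, where
$$\|z\|_1\le1/8,\qquad s\|z\|_\infty\le1/8.$$
Let $Y'$ be the response in this base problem.

*The sparse problem.* Toss an independent fair coin $A$. If $A=1$, set $U=\langle z,X'\rangle$ and $Y=Y'$. If $A=0$, let $U$ be an independent uniform sign, and let $Y$ be $sU$ plus independent $N(0,v^2)$ noise. Put $X=(X',U,\dots,U)$, with $s$ copies of $U$.

The coin is determined by $X$, and the conditional mode is the sum of the last $s$ coordinates. All coordinates are centered and have second moment at least $1/2$. The claimed assumptions therefore hold when $v$ is large.

Let $\mathcal A$ be the event that both of the following hold:

- At least $n/4$ observations have $A_i=0$.
- For every $i$ with $A_i=0$ and every triple in $\mathcal T$, the Lipschitz constant of $\phi_\sigma$ on $[y_i-p,y_i+p]$ is at most $(\lambda_1+\lambda_2)/16$.

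Since $\phi'$ vanishes at infinity, we can choose $v$, independently of $z$, so that $\Pr(\mathcal A)\ge9/10$.

*An exchange argument.* Fix a triple. Write the coefficients of $\hat f$ as $(w',w'')\in[-1,1]^{p-s}\times[-1,1]^s$, and put $S=\sum_jw_j''$. We claim that, on $\mathcal A$,
$$\|w'\|_\infty>1/2\quad\text{or}\quad w''=0.\tag{18}$$
Suppose that both fail. Then $(w'+Sz,0)$ is feasible and has the same fitted values wherever $A_i=1$. Elsewhere the fitted values change by at most $2\|w''\|_1$. So $\hat{\mathcal R}^\sigma$ decreases by at most $(\lambda_1+\lambda_2)\|w''\|_1/8$.

On the other hand, $\|U\|_n\ge1/2$, so the penalty decreases by at least $(\frac12-\frac18)(\lambda_1+\lambda_2)\|w''\|_1$. This contradicts maximality and proves (18).

*Conclusion.* For each triple, let $\bar w$ be the lexicographically first maximizer of (4) subject to $w''=0$. It depends only on the pairs $(x_i',y_i)$. These pairs can be simulated from the base sample without knowing $z$. By Lemma 6, there is a $z$ such that, with probability at least $2/5$, every triple satisfies
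$$\Pr\nolimits_{X'}\{|\langle\bar w-sz,X'\rangle|\ge\eta/4\}\ge c_2.\tag{19}$$
With probability at least $3/10$, both (19) and $\mathcal A$ hold.

If $w''=0$, then $w'=\bar w$, so (19) applies to $\hat f-f^*$ on $\{A=1\}$. Otherwise $\|w'\|_\infty>1/2$ by (18). On $\{A=1\}$ we then have $\hat f-f^*=\langle w'+(S-s)z,X'\rangle$, and some coefficient has modulus at least $1/4$. Flipping the corresponding sign shows that $|\hat f-f^*|\ge1/4$ with conditional probability at least $1/2$.

In both cases, (2) and (13) give $\mathcal E(\hat f)\ge c\eta^\beta$. □

**Remark 3.** *The improvement in part (a) does not require knowledge of $s$. For $\beta=2$, the choice $\sigma=(\log(ep)/n)^{1/7}\le1$ with $\lambda_1\le\lambda_2=C_1\lambda_0$ gives the bound $Cs(\log(ep)/n)^{2/7}$. Part (b) covers every data-driven choice from $\mathcal T$, including cross-validation.*

## 4. Evaluation of the Rates

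We solve (15) in three regimes, assuming $\delta_n<1$.

**Exact sparsity.** For $q=0$, we have $D(\delta)=2s^{1+\alpha}\delta^{-2\alpha}+s\log(ep/s)$. The minimax excess risk is of order
$$\Big(\frac{s^{1+\alpha}}n\Big)^{\frac\gamma{\kappa+2\alpha}}+\Big(\frac{s\log(ep/s)}n\Big)^{\frac\gamma\kappa}.$$
The setting of [14] has $(\gamma,\kappa)=(2,5)$. In Case II with $\beta=3$, the two exponents are $4/(7+4\alpha)$ and $4/7$, and the Gaussian choice of $\phi$ attains them.

**Approximate sparsity in high dimension.** Let $0<q\le1$ and $p\ge n^2$. Then $k\le D(\delta_n)<n$, so $k=k_0$ and $\log(ep/k)\asymp\log(ep)$. The rate is
$$\Big(\frac{s^{1+\alpha}}n\Big)^{\frac\gamma{\kappa+2\alpha}}+\Big\{s^2\Big(\frac{\log(ep)}n\Big)^{2-q}\Big\}^{\frac\gamma{(2-q)\kappa+2q}}.$$
For $q=1$ in Case I, this is the rate in Theorem 2(a). The estimator (4) is thus minimax over $\mathcal F_{1,s}$ in this regime.

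**Moderate dimension.** If $k=p$ at $\delta_n$ and $q\ge2\alpha/(1+\alpha)$, the middle term of (8) dominates. The rate is
$$\big\{p^{1+\alpha}(s/p)^{2\alpha/q}/n\big\}^{\gamma/(\kappa+2\alpha)}.$$

The following table compares the exponents of $1/n$ for $\beta=2$, fixed exact sparsity and $p=n^2$, ignoring logarithms.

| Result | Exponent | At $\alpha=1/2$ | Matching lower bound |
|---|---|---|---|
| Theorem 1 of [14] | $1/(4+4\alpha)$ | $1/6$ | none |
| Theorem 2, same estimator | $2/7$ | $2/7$ | for the estimator (4) |
| Theorem 1 | $2/(5+2\alpha)$ | $1/3$ | for all estimators |

## 5. Conclusions

We determined the minimax excess risk of mode-based sparse additive models, up to constants, for all sample sizes, dimensions and $\ell_q$ sparsity levels. The upper bound needs no condition on the dependence among the covariates. We also found the exact worst-case rate of the two-fold Lasso estimator in high dimension. It is faster than the bound in [14], but slower than the minimax rate under exact sparsity.

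The optimal estimator is a global maximizer of a non-convex criterion, and its tuning uses $q,s,\alpha$ and $\beta$. Efficient computation and adaptive tuning are not addressed here.
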